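# Main, Dual and Reparameterized Gradient Descent: Optimal Relative Loss Bounds over All Link Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Warmuth and Jagota associate three discrete-time updates with a component-wise link function: the main update (mirror descent), the dual update (natural gradient descent), and reparameterized gradient descent. The first two discretize the same differential equation. We ask how small the worst-case relative loss of each update can be made by the choice of link, for a given pair of dual norms. We answer this for Lipschitz convex losses, every absolute norm on $\mathbf R^n$, and every horizon $T$ above a polynomial in $n$.

For the main update the optimum is asymptotically $D\sqrt T$, where $D$ is the Banach–Mazur distance to Euclidean space, and linear links already attain it. The same holds for the reparameterized update up to a constant factor. For the dual update the optimum is of order $\sqrt{HT}$, where $H\le D^2$ is an entropic radius of the unit ball. No Euler discretization in any component-wise coordinates improves on this by more than a constant. For the 1-norm, $D^2=n$ and $H=\ln(1+n)$. Among the $p$-norms with $1\le p\le2$, such discretizations reach the minimax rate exactly when $p=1$ or $p=2$.

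## 1 Introduction

This paper compares the ways of turning continuous-time (CT) nonlinear gradient descent into a discrete-time (DT) learning algorithm. Each of them is allowed to use whichever link function suits it best.

We work in the following on-line model. In trial $t=0,\dots,T-1$ the learner holds a weight vector $\boldsymbol\omega_t\in\mathbf R^n$ and suffers a convex loss $L_t(\boldsymbol\omega_t)$. We call $\boldsymbol x_t=-\nabla L_t(\boldsymbol\omega_t)$ the *input*. A norm $\|\cdot\|$ measures the comparison vector $\boldsymbol u$, and its dual $\|\cdot\|_*$ measures the inputs. The worst-case relative loss of an algorithm is

$$
R_T=\sup\Big\{\sum_{t<T}\boldsymbol x_t\cdot(\boldsymbol u-\boldsymbol\omega_t)\ :\ \|\boldsymbol u\|\le1,\ \|\boldsymbol x_t\|_*\le1\Big\}. \tag{1}
$$

By convexity, the sum is an upper bound on $\sum_t(L_t(\boldsymbol\omega_t)-L_t(\boldsymbol u))$. Equality holds for linear losses, and for the absolute loss $|y_t-\boldsymbol\omega\cdot\boldsymbol x_t|$ with sufficiently large labels $y_t$.

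A *link function* is a function on an open interval with a continuous positive derivative. Given links $f_1,\dots,f_n$, put $\boldsymbol\theta[i]=f_i(\boldsymbol\omega[i])$. In each component, the three DT updates of Warmuth and Jagota [WJ97] are

$$
\underbrace{\theta_{t+1}=\theta_t+\eta x_t}_{\text{main}},\qquad
\underbrace{\omega_{t+1}=\omega_t+\frac{\eta x_t}{f'(\omega_t)}}_{\text{dual}},\qquad
\underbrace{\theta_{t+1}=\theta_t+\frac{\eta x_t}{f'(\omega_t)}}_{\text{reparameterized}}. \tag{2}
$$

Here the time step is absorbed into the fixed learning rate $\eta$. No projection or normalization follows the update, although a link may confine its component to an interval.

In CT the main and dual updates coincide, and the reparameterized update is the main update for another link [AW20a]. Warmuth and Jagota traced the appearance of dual norms to an additional term that is present only in DT. They observed that regression bounds were known for just two pairs of norms, those of gradient descent (GD) and of the exponentiated gradient algorithm (EG) [KW97]. This suggests our question:

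*Which pairs of dual norms can each of the three updates handle, when the links are chosen optimally?*

The updates turn out to be far from equivalent. Nonlinear links give no asymptotic gain to the main update (Theorem 2), and at most a constant factor to the reparameterized update (Theorem 3). For the dual update they can reduce the dependence on the dimension exponentially. Moreover, the dual update is optimal up to a constant among Euler discretizations in all component-wise coordinate systems (Theorems 1 and 3).

The lower bounds concern the actual relative loss. They allow the links, learning rates and start vector to depend on the component, the norm and the horizon, and they assume no bounds on derivatives. Table 1 specializes them to $p$-norms.

**Table 1:** The best possible $R_T/\sqrt T$ for $\|\boldsymbol u\|_p\le1$ and $T\ge Cn^4$, up to factors depending only on $p$. The last row is known [LD19].

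| | $p=1$ | $1<p<2$ | $p=2$ |
|---|---|---|---|
| main or reparameterized update | $\sqrt n$ | $n^{(2-p)/(2p)}$ | $1$ |
| dual update, or best Euler scheme | $\sqrt{\ln(1+n)}$ | $n^{(2-p)(p-1)/(2p)}$ | $1$ |
| arbitrary algorithms | $\sqrt{\ln(1+n)}$ | $1$ | $1$ |

The closest earlier lower bound is that of Levy and Duchi [LD19]. They proved the rates in the first row for mirror descent with *linear* links, including non-diagonal ones. We show that nonlinear component-wise links do not escape these rates, and we find the sharp constant for every absolute norm. Streeter and McMahan [SM12] showed that a fixed regularizer with relative loss $\epsilon$ against the origin cannot compete with weights larger than $\epsilon$. That gives no restriction at our scale, where $\epsilon$ exceeds one, but we borrow their idea of testing an algorithm separately against the origin. Johnson et al. [JMPR25] showed that no fixed separable regularizer is optimal for all horizons on $p$-balls with $p>2$. Our links may be tuned to the horizon. When links may couple the components, mirror descent is nearly optimal in great generality [SST11].

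On the positive side, our upper bound for the dual update adapts the analysis of Prod [CMS07]. Bylander [Byl11] showed that a linear multiplicative update can come close to EG without restricting the sum of the weights. Our link is a variant of the hypentropy link, which Ghai, Hazan and Singer [GHS20] use with the main update and a projection. Gains of the same form appear in proportionate adaptive filters [BG02]. Our contribution is the set of matching lower bounds.

The main and dual discretizations are also compared in [GWS21], where the main update is identified as the more faithful one. DT bounds for reparameterized GD are known for particular losses [AW20b] and with projections [GLH22, BKP+26]. Those settings differ from (1) and (2).

## 2 Euler schemes and pairs of dual norms

The CT update is $\dot\omega=\eta x/f'(\omega)$. We may write it in any coordinate $z$, with $\omega=q(z)$, before taking an Euler step. This gives

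$$
\omega_t=q(z_t),\qquad z_{t+1}=z_t+c(z_t)\,x_t, \tag{3}
$$

where $c(z)=\eta/(f'(q(z))q'(z))$.

A *scalar Euler scheme* is any recursion (3) on an open interval, with a given start state, in which $c$ and $q'$ are continuous and positive. An *Euler scheme* runs one scalar scheme in each component. If some admissible sequence of at most $T$ inputs takes a state outside its interval, we set $R_T=\infty$.

The updates (2) are special cases:

- For the main update, $c$ is constant.
- For the dual update, $q$ is the identity.
- For the reparameterized update, $c=\eta q'$. After rescaling $z$ by $\sqrt\eta$, we have $c=q'$.

We assume that the norm is *absolute*, that is, invariant under sign changes of the components. We scale the components so that $\|\boldsymbol e_i\|=1$. The dual norm then has both properties. Both norms are monotone in the absolute values of the components, and both dominate the maximum norm. Let

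$$
S=\Big\{\boldsymbol s\in(0,\infty)^n:\ \sum_i s_ig_i^2\le1\ \text{ whenever }\|\boldsymbol g\|_*\le1\Big\}.
$$

Our bounds are expressed through

$$
D^2=\min_{\boldsymbol s\in S}\max_{\|\boldsymbol u\|\le1}\sum_i\frac{u_i^2}{s_i},
\qquad
H=\min_{\boldsymbol s\in S}\max_{\|\boldsymbol u\|\le1}\sum_i|u_i|\ln\Big(1+\frac{|u_i|}{s_i}\Big). \tag{4}
$$

The minima exist because $s_i\le1$ on $S$ and both objectives diverge as any $s_i\to0$. These quantities have the following properties.

(i) $H\le D^2$, since $\ln(1+v)\le v$.

(ii) $D$ is the Banach–Mazur distance from $(\mathbf R^n,\|\cdot\|)$ to Euclidean space. Indeed, by duality $\boldsymbol s\in S$ means that $\|\boldsymbol u\|^2\le\sum_iu_i^2/s_i$ for all $\boldsymbol u$. Any quadratic form lying between two multiples of $\|\cdot\|^2$ can be made diagonal by averaging over sign changes. In particular, $D^2\le n$ by John's theorem [Joh48].

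(iii) If the norm is also permutation invariant, then both minima are attained at a constant vector, because both objectives are convex in $\boldsymbol s$. Our upper bounds then use the same link in all components.

For a scalar scheme, define the *profit* of an input sequence against $u$ by

$$
P_u=\sum_tx_t\,(u-q(z_t)).
$$

The sum in (1) is the total profit over the components. A zero input changes neither the state nor the profit, so short sequences can be padded. Replacing $q(z)$ and $c(z)$ by $-q(-z)$ and $c(-z)$ in one component, and negating its start state, preserves $R_T$ and the type of update. In the lower bounds we may therefore assume that **all initial weights are at most zero**.

The adversary's basic move is a *cycle* between two states $z<w$. It consists of the inputs $x$ and $-\bar x$, where

$$
x=\frac{w-z}{c(z)},\qquad \bar x=\frac{w-z}{c(w)}.
$$

The cycle returns the state to $z$, and its profit is

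$$
\pi_u(z,w)=x\,(u-q(z))-\bar x\,(u-q(w)). \tag{5}
$$

A formal expansion of (5) explains our results, although the proofs do not use it. Regard $a=cq'$ as a function of $\omega$. For small $x$,

$$
\pi_u\approx x^2\big(a(\omega)+\nu\,(u-\omega)\,a'(\omega)\big),
$$

with $\nu=0$, $1/2$ and $1$ for the main, reparameterized and dual updates. Against $u=0$, this profit can be collected in many components at once. A useful link should thus have $a$ small near zero, but larger elsewhere so that large weights are learned quickly.

When $\nu=0$, the adversary simply cycles where $a$ is large. When $\nu=1$, linear growth of $a$ costs nothing, since then $a-\omega a'=a(0)$. When $\nu=1/2$, the same cancellation needs quadratic growth, which makes the weights explode.

## 3 Upper bounds on the relative loss

**Theorem 1** *Start at $\boldsymbol\omega_0=\boldsymbol 0$.*

- *With suitable linear links, each of the three updates has $R_T\le D\sqrt T$.*
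- *Let $\boldsymbol s$ attain $H$, and let $T\ge H$. The dual update with links $f_i(\omega)=\operatorname{sign}(\omega)\ln(1+|\omega|/s_i)$ is*
$$
\boldsymbol\omega_{t+1}[i]=\boldsymbol\omega_t[i]+\eta\,\big(s_i+|\boldsymbol\omega_t[i]|\big)\,\boldsymbol x_t[i].
$$
*With $\eta=\sqrt{H/(4T)}$, it has $R_T\le4\sqrt{HT}$.*

**Proof** For the first part, let $\boldsymbol s$ attain $D^2$. With linear links, each update can realize GD with rate $\eta s_i$ in component $i$. Telescoping $\sum_i(u_i-\boldsymbol\omega_t[i])^2/s_i$ gives $R_T\le D^2/(2\eta)+\eta T/2$. Take $\eta=D/\sqrt T$.

For the second part, fix a component. Consider the distance function $V(\omega)=\int_\omega^u(f(v)-f(\omega))\,dv\ge0$ of [WJ97]. Its derivative is Lipschitz, and

$$
V'(\omega)=\frac{\omega-u}{s+|\omega|},\qquad
V''(\omega)=\frac{s+u\operatorname{sign}(\omega)}{(s+|\omega|)^2}\quad(\omega\ne0).
$$

Since $\eta|x_t|\le1/2$, we have $s+|\omega|\ge(s+|\omega_t|)/2$ between $\omega_t$ and $\omega_{t+1}$. Hence

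$$
V(\omega_{t+1})\le V(\omega_t)-\eta x_t(u-\omega_t)+2\eta^2(s+|u|)x_t^2.
$$

Also $V(0)\le|u|\ln(1+|u|/s)$. Now sum over trials and components. We have $\sum_is_i\boldsymbol x_t[i]^2\le1$ and $\sum_i|u_i|\boldsymbol x_t[i]^2\le\sum_i|u_i\boldsymbol x_t[i]|\le1$. Therefore $R_T\le H/\eta+4\eta T=4\sqrt{HT}$. ■

## 4 A sharp lower bound for the main update

For the main update the state depends only on the sum of the inputs. This allows a short argument with the exact constant.

**Theorem 2** *For all links, learning rates and start vectors, the main update has*

$$
R_T\ \ge\ \Big(1-14\,(n^4/T)^{1/3}\Big)\,D\sqrt T.
$$

*Consequently $\lim_{T\to\infty}\inf R_T/\sqrt T=D$, where the infimum is over all main updates.*

**Proof** Put $R=R_T$ and $\epsilon=(n^4/T)^{1/3}$. We may assume that $\epsilon<1/14$ and $R\le\sqrt{nT}$. Shift and rescale each state so that it starts at $0$ and $c=1$. Set

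$$
\delta_0=(n/T)^{1/6},\qquad N=\big\lceil3\sqrt{nT}/\delta_0\big\rceil,\qquad M=\big\lfloor(T-(n+2)N)/2\big\rfloor.
$$

Then $n\delta_0^2=\epsilon$, $N\le4\epsilon T/n$, and $2M\ge(1-13\epsilon)T$. Define

$$
a_i=\min_{\delta_0\le\delta\le1}\ \max_{0\le k<N}\frac{q_i((k+1)\delta)-q_i(k\delta)}{\delta}>0,
$$

and let $\delta_i$ attain the minimum. Let $\boldsymbol g$ attain $\tau=\max_{\|\boldsymbol g\|_*\le1}\sum_ia_ig_i^2$. Then $(a_i/\tau)_i\in S$.

*First phase.* Fix a component $i$ and $\delta\in[\delta_0,1]$. Using inputs $\pm\delta$, climb to the steepest of the $N$ intervals $[k\delta,(k+1)\delta]$, cycle across it $M$ times, and return to $0$. This takes at most $2N+2M$ trials.

Crossing an interval once in each direction earns $\delta$ times the increase of $q_i$ across it, whatever the comparison weight is. The profit is thus at least $Ma_i\delta^2$. Taking $\delta=1$ shows that $Ma_i\le R$.

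Now do this simultaneously, with $\delta=|g_i|$, in all components with $|g_i|\ge\delta_0$. The inputs are admissible by monotonicity of the dual norm. The total profit is at least $M\tau-n\delta_0^2R=M\tau-\epsilon R$, and all states end at $0$.

*Second phase.* We have $q_i(k\delta_i)\le a_ik\delta_i$ for $0\le k\le N$. It follows that $a_i\delta_iN\ge1$. Otherwise $N$ inputs equal to $\delta_i$ would earn at least $N\delta_i/2>R$ against the weight $1$.

For $u_i\in[0,1]$ we may therefore give the input $\delta_i$ exactly $\lceil u_i/(a_i\delta_i)\rceil\le N$ times. This earns at least

$$
\int_0^{u_i/a_i}(u_i-a_iv)\,dv=\frac{u_i^2}{2a_i}.
$$

Treat the components one after another. By (4), some nonnegative $\boldsymbol u$ in the unit ball gives a total of at least $D^2/(2\tau)$.

The two phases fit into $T$ trials. Hence

$$
(1+\epsilon)R\ \ge\ M\tau+\frac{D^2}{2\tau}\ \ge\ D\sqrt{2M}\ \ge\ (1-13\epsilon)D\sqrt T.
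$$

This proves the bound, and the limit follows from Theorem 1. ■

## 5 Lower bounds for all Euler schemes

**Theorem 3** *Let $T\ge4\cdot10^{10}\,n^4$.*

- *Every Euler scheme has $R_T\ge\sqrt{HT}/2200$.*
- *Every reparameterized update has $R_T\ge D\sqrt T/2200$.*

We have not optimized the constants. Two difficulties are new here. A round trip can now cost the adversary more than it earns, and $c$ may behave differently at every scale. The following lemma, proved in the next section, deals with both.

**Lemma 4** *Consider a scalar Euler scheme with initial weight at most zero. Let $R,r,\delta>0$, and put $\kappa=12R/T$ and $\sigma=r/(R\delta^2)$. Suppose that*

$$
\delta\le1/8,\qquad 1\le r\le2R,\qquad \kappa R\le\delta r/2000. \tag{6}
$$

*Suppose also that the following hold for all sequences of at most $T$ inputs.*

*(A) If all $|x_t|\le1$, the scheme is defined and $P_1\le R$.*

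*(B) If all $|x_t|\le2\delta$, then $P_0\le r$.*

*Then for every $u\in[0,1]$ there is a sequence of at most $3R/\delta$ inputs in $[0,\delta]$ with*

$$
P_u\ge\frac{u}{24\kappa}\ln\Big(1+\frac u{4\sigma}\Big)-1.
$$

*If $c=q'$, the same sequence has $P_u\ge u^2/(384\sigma\kappa)-1$.*

**Proof of Theorem 3** Put $R=R_T$. Since $H\le D^2\le n$, we may assume that $R\le\sqrt{nT}$. Give independent random signs $\xi_t$ as inputs to the first component, and compare with $\pm\boldsymbol e_1$. Khintchine's inequality shows that $R\ge\mathbf E|\sum_t\xi_t|\ge\sqrt{T/3}\ge n$.

For $\delta\in I=[1/(8\sqrt n),1/8]$, let

$$
r_i(\delta)=R/n+\sup P_0,
$$

where the supremum is over sequences of at most $T$ inputs in $[-2\delta,2\delta]$ to component $i$. Then $1\le R/n\le r_i(\delta)\le2R$. Also $\kappa\le12\sqrt{n/T}\le n^{-3/2}/16000$. Thus (6), (A) and (B) hold in component $i$ with $r=r_i(\delta)$, for every $\delta\in I$.

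Choose $\delta_i\in I$ so that $\sigma_i=r_i(\delta_i)/(R\delta_i^2)$ is at most twice the infimum of $r_i(\delta)/(R\delta^2)$ over $I$. We claim that the numbers $s_i=\sigma_i/512$ form a vector in $S$.

Let $\|\boldsymbol g\|_*\le1$ and $B=\{i:|g_i|\ge n^{-1/2}\}$. Input sequences bounded by $|g_i|/4$ can be run simultaneously in the components of $B$. Comparing with the origin gives $\sum_{i\in B}r_i(|g_i|/8)\le2R$. Therefore

$$
\sum_{i\in B}\sigma_ig_i^2\le\frac{128}R\sum_{i\in B}r_i(|g_i|/8)\le256.
$$

Every $i$ also satisfies $\sigma_i\le128\,r_i(1/8)/R\le256$. The components outside $B$ thus contribute at most $256$, which proves the claim.

Take any nonnegative $\boldsymbol u$ in the unit ball, and run the $n$ sequences of Lemma 4 one after another. This uses at most $24n^{3/2}R\le T$ trials. Since $\ln(1+v/2048)\ge\ln(1+v)/2048$, we obtain

$$
2R\ \ge\ R+n\ \ge\ \frac1{24\cdot2048\,\kappa}\sum_iu_i\ln\Big(1+\frac{u_i}{s_i}\Big).
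$$

Maximizing over $\boldsymbol u$ and substituting $\kappa=12R/T$ gives $R^2\ge HT/(24\cdot24\cdot2048)$. For the reparameterized update, the second bound of the lemma gives $R^2\ge D^2T/(24\cdot384\cdot512)$ in the same way. Both denominators are less than $2200^2$. ■

## 6 The one-dimensional adversary

**Proof of Lemma 4** Put

$$
b=\frac{12r}{T\delta}=\sigma\kappa\delta,\qquad \Lambda=\frac{3R}\delta.
$$

From (6) we get

$$
\kappa\le\delta/1000,\qquad 96/T\le b\le1/500,\qquad 12\le\Lambda\le T/4000. \tag{7}
$$

**Step 1: The ascent.** Give the input $\delta$ until the weight reaches $8b$, reducing the last input so that it lands there exactly. Call this the *approach*. From now on $z_0$ denotes the state at its end. Continue with the constant input $\delta$, and write

$$
z_{k+1}=z_k+\delta c_k,\qquad c_k=c(z_k),\qquad q_k=q(z_k),\qquad q_0=8b.
$$

We call the whole input sequence the *ascent*.

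A full input $\delta$ at a weight of at most $1/2$ earns at least $\delta/2$ against $u=1$. By (A), at most $2R/\delta+1\le\Lambda$ trials of the ascent take place at such weights. In particular, the approach ends, and there is a last index $K<\Lambda$ with $q_K\le1/2$. The approach has

$$
P_0\ge-8b\delta\Lambda\ge-r/2. \tag{8}
$$

We will prove that, for $1\le m\le K+1$,

$$
q_m\le2\sigma\big(e^{12\kappa\delta m}-1\big),
\qquad\text{and}\qquad
q_m\le96\,\sigma\kappa\delta m\ \ \text{ if }c=q'. \tag{9}
$$

These bounds imply the lemma. Let $m\ge1$ be the first positive index with $q_m>u/2$, so that $m\le K+1$. If $q_0\le u/2$, the ascent to $z_m$ has $P_u\ge\delta mu/2$. If $q_0>u/2$, then $m=1$, and the empty sequence has $P_u\ge\delta mu/2-1$. In either case, solving (9) for $\delta m$ gives the stated profits.

**Step 2: The function $c$ grows slowly.** Let $k\le K$ and $w=z_k+xc_k$ with $0<x\le1$. We claim that the cycle between $z_k$ and $w$ satisfies

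$$
x-\bar x=x\Big(1-\frac{c_k}{c(w)}\Big)\le\kappa. \tag{10}
$$

This is clear if $\bar x\ge x$. Otherwise both inputs lie in $[-1,1]$, and (5) gives

$$
\pi_1(z_k,w)\ge(x-\bar x)(1-q_k)\ge(x-\bar x)/2.
$$

The ascent to $z_k$ has $P_1\ge0$. Follow it by $\lceil T/4\rceil$ cycles. Then (A) gives $x-\bar x\le8R/T\le\kappa$.

By (7) and (10),

$$
c(w)\le2c_k\ \ \text{ if }\delta\le x\le1,
\qquad
c(w)\le e^{3\kappa}c_k\ \ \text{ if }\tfrac12\le x\le1. \tag{11}
$$

We deduce, by downward induction on $k$, that

$$
c_m\le2c_k\,e^{12\kappa\delta(m-k)}\qquad(0\le k\le m\le K+1). \tag{12}
$$

The case $k=m$ is trivial. If $k<m$ and $z_m-z_k\le c_k$, then (12) follows from (11).

Otherwise let $l\le m$ be the first index with $z_l-z_k\ge c_k/2$. For $k\le j<l$ we have $c_j\le2c_k$, so each of these steps has length at most $2\delta c_k\le c_k/4$. Hence $z_l-z_k\le c_k$ and $l-k\ge1/(4\delta)$. By (11),

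$$
c_l\le e^{3\kappa}c_k\le e^{12\kappa\delta(l-k)}c_k.
$$

The induction hypothesis at $l$ now gives (12).

**Step 3: Round trips.** Define

$$
W_k=\delta\sum_{j<k}q_j\Big(1-\frac{c_j}{c_{j+1}}\Big).
$$

By (5), climbing from $z_0$ to $z_k$ and returning through the same states earns at least $-W_k$ against $u=0$. By (10) and (6),

$$
W_k\le\kappa\Lambda/2\le r\qquad(k\le K). \tag{13}
$$

*Claim.* Let $k\le T/5$. Suppose that $c_{j+1}\ge c_j/2$ for all $j<k$, and that $W_k\le r+W$ for some $W\ge0$. Put $\beta=b+4W/(\delta T)$. If $\beta<q_k$, then

$$
c(w)>\frac{w-z_k}{2\delta}\quad\text{for }z_k<w\le z_{k+1},
\qquad
q_{k+1}\le\frac{c_{k+1}}{c_k}\,(q_k+\beta). \tag{14}
$$

In particular, $c_{k+1}>c_k/2$.

To prove the claim, consider any cycle between $z_k$ and a state $w>z_k$ with $x,\bar x\le2\delta$. Ascend to $z_k$, perform this cycle $\lceil T/4\rceil$ times, and descend to $z_0$. The descending inputs are $-\delta c_j/c_{j+1}$, so all inputs lie in $[-2\delta,2\delta]$. The length is at most $\Lambda+2T/5+T/2+2\le T$. By (B) and (8),

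$$
\pi_0(z_k,w)\le\frac4T\Big(\frac{5r}2+W\Big)\le\delta\beta. \tag{15}
$$

Suppose the first inequality of (14) fails. The size $\bar x$ is continuous in $w$ and tends to zero as $w\downarrow z_k$. So some $w\in(z_k,z_{k+1}]$ has $\bar x=2\delta$ and $x\le\delta$. Its cycle has $\pi_0\ge\delta q_k>\delta\beta$, contrary to (15).

The first inequality therefore holds, and (15) applies to $w=z_{k+1}$. There it reads $\delta(c_k/c_{k+1})q_{k+1}-\delta q_k\le\delta\beta$. This proves the claim.

**Step 4: The general bound.** By (13) and induction on $k$, the claim applies for every $k\le K$ with $W=0$ and $\beta=b$. Thus

$$
\frac{q_{k+1}}{c_{k+1}}\le\frac{q_k}{c_k}+\frac b{c_k}\qquad(k\le K). \tag{16}
$$

Put $\lambda=12\kappa\delta$, so that $e^\lambda\le4/3$. Summing (16), and using $q_0=8b$ and (12), we get for $1\le m\le K+1$

$$
q_m\le9b\sum_{k<m}\frac{c_m}{c_k}\le18b\sum_{j=1}^me^{\lambda j}
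\le\frac{24b}\lambda\big(e^{\lambda m}-1\big).
$$

Since $24b/\lambda=2\sigma$, this is the first bound of (9).

**Step 5: The reparameterized update.** Assume now that $c=q'$. We show that

$$
\delta c_k^2\le48b\qquad(k\le K). \tag{17}
$$

Suppose instead that $\delta c_l^2>48b$ for some $l\le K$. Continue the ascent beyond $K$. We prove by induction that, for $l\le k\le l+T/100$,

$$
q_{k+1}-q_k\ge\frac{\delta c_k^2}4,
\qquad
\frac{c_{k+1}}{c_k}\ge\Big(\frac{q_{k+1}}{q_k}\Big)^{3/4}. \tag{18}
$$

Assume (18) at the indices $l,\dots,k-1$. Then $c_j$ and $c_j^2/q_j$ are nondecreasing for $l\le j\le k$. Let $W=W_k-W_l\ge0$, so that $W_k\le r+W$ by (13). We have two bounds on $W$:

$$
W\le\delta(k-l)q_k,
\qquad
W\le\delta\sum_{j=l}^{k-1}\frac{q_j}{c_j^2}\big(c_{j+1}^2-c_j^2\big)\le\frac{\delta c_k^2}{2c_l^2}.
$$

The second uses $1-1/v\le v^2-1$ for $v\ge1$, and $q_l\le1/2$. Since $2/T\le b\le q_k/8$, the two bounds give

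$$
\beta\le\frac{q_k}8+\frac{q_k}{25}\le\frac{q_k}6,
\qquad
\beta\le\frac{2b\,c_k^2}{c_l^2}\le\frac{\delta c_k^2}{24}.
$$

The claim of Step 3 therefore applies at $k$. Since $q'=c$, integrating the first inequality of (14) over $[z_k,z_{k+1}]$ gives the first inequality of (18).

Write $q_{k+1}=(1+v)q_k$. We now have $\beta/q_k\le\min(1,v)/6$. The second inequality of (14) gives

$$
\frac{c_{k+1}}{c_k}\ge\frac{1+v}{1+\min(1,v)/6}\ge(1+v)^{3/4}.
$$

The last step holds because $(1+v)^{1/4}$ is concave and increasing, and $2^{1/4}>7/6$. This completes the induction.

Next we show that (18) forces an explosion. Put $\gamma_k=\delta c_k^2/(4q_k)$. Then

$$
q_{k+1}\ge(1+\gamma_k)q_k,\qquad
\gamma_{k+1}\ge\gamma_k\sqrt{1+\gamma_k},\qquad
\gamma_l>24b\ge2304/T.
$$

On $[0,3]$ we have $(1+\gamma)^{-1/2}\le1-\gamma/6$. So $1/\gamma_k$ drops by at least $1/6$ in each step while $\gamma_k\le3$. Hence $\gamma_{k_1}>3$ for some $k_1$ with $l\le k_1\le l+T/384$. From then on, the weight at least quadruples in each step.

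Let $d=\lfloor T/200\rfloor$ and $k_2=k_1+d$, which is within the range of (18). By (7), $T\ge48000$, so $4^d\ge2T$. Consequently

$$
\sum_{j<k_2}q_j\le Tq_{k_1}+\frac{q_{k_2}}3\le q_{k_2},
\qquad
\delta q_{k_2}\ge2T\cdot8b\delta=192r.
$$

Ascend to $z_{k_2}$, and then give the single input $-2\delta$. By (8), this sequence has

$$
P_0\ge-\frac r2-\delta\sum_{j<k_2}q_j+2\delta q_{k_2}>r.
$$

This contradicts (B), and (17) follows.

Finally, let $1\le k\le K$. By (11), $c_k\le2c_{k-1}$. Every $w\in[z_k,z_{k+1}]$ thus has $(w-z_{k-1})/c_{k-1}\in[\delta,3\delta]$, and (11) gives $c(w)\le2c_{k-1}$. Integrating and using (17), we get

$$
q_{k+1}-q_k\le2\delta c_kc_{k-1}\le96b.
$$

Also $q_1\le18b$ by (16) and (11). Hence $q_m\le96bm$ for $1\le m\le K+1$, which is the second bound of (9). ■

## 7 The $p$-norms

By Theorems 1 and 3, the best dual update and the best Euler scheme both have relative loss $\Theta(\sqrt{HT})$. By Theorems 1–3, the best main and reparameterized updates have relative loss $\Theta(D\sqrt T)$. The constants are universal for $T\ge4\cdot10^{10}n^4$. It remains to evaluate (4).

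**Corollary 5** *For the $p$-norm with $1\le p\le2$, we have $D^2=n^{(2-p)/p}$. For $p=1$, we have $H=\ln(1+n)$. For $1<p\le2$,*

$$
\frac{\ln2}2\,n^{(2-p)(p-1)/p}\ \le\ H\ \le\ \frac1{p-1}\,n^{(2-p)(p-1)/p}.
$$

*The optimal relative losses are therefore those of Table 1.*

**Proof** By property (iii), we may take all $s_i$ equal to the largest feasible constant, which is $s=n^{-(2-p)/p}$. The values of $D^2$, and of $H$ for $p=1$, are then attained at $\boldsymbol u=\boldsymbol e_1$.

For $1<p\le2$, the inequality $\ln(1+v)\le v^{p-1}/(p-1)$ gives $H\le s^{1-p}/(p-1)$. Conversely, let $\lfloor s^{-p}\rfloor\le n$ components of $\boldsymbol u$ equal $s$, and let the others be zero. This gives $H\ge\frac12s^{1-p}\ln2$. ■

For fixed $1<p\le2$ the minimax relative loss is $\Theta(\sqrt T)$, and for $p=1$ it is $\Theta(\sqrt{T\ln(1+n)})$ in our range of horizons [LD19]. Among these norms, component-wise Euler schemes thus attain the minimax rate only for the GD pair and the EG pair, the two pairs mentioned in [WJ97]. For every $p$ strictly between 1 and 2 they lose a power of $n$. The exponent is largest at $p=\sqrt2$, where it equals $3/2-\sqrt2$.

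The $p$-norm algorithms [GLS01, Gen03] avoid this loss by multiplying a component-wise power by a factor that depends on all components. This factor does not affect the predictions of a linear threshold function. For our losses, Corollary 5 shows that no component-wise link can take its place. The same is true of the normalization in EG, as long as one keeps the main update.

## 8 Conclusion

We have determined what the choice of link can achieve for each of the three updates, for every absolute norm. The main and reparameterized updates are governed by the Banach–Mazur distance, just as GD is. The dual update is governed by a radius that can be exponentially smaller, and no other component-wise Euler discretization improves its order. The difference cannot be seen in continuous time, where the three families describe the same flows.

The results concern fixed learning rates, one state variable per component, and general Lipschitz convex losses. We have not determined the optimal rates for horizons much shorter than $n^4$, or for curved losses such as the square loss.
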